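# Optimal Regret and Sublogarithmic Constraint Violation without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained online convex optimization (COCO), a learner acts on each of $T$ rounds before seeing an adversarial cost and an adversarial constraint. It is judged by its regret and its cumulative constraint violation (CCV). Sarkar and Sinha recently obtained $O(\sqrt{dT\log T})$ regret and $O(d\log^2T)$ CCV in dimension $d$. We remove convexity of the decision set, the costs and the constraints, and improve both bounds. For arbitrary Lipschitz functions on a compact subset of $\mathbb R^d$, $d\ge2$, a randomized policy has $O(\sqrt{dT})$ regret and $O(d(\log T)^{1-1/d})$ CCV. This CCV is optimal in both $d$ and $T$ once $T$ exceeds a polynomial in $d$. More generally, we determine the optimal CCV, up to universal constants and for all long horizons, on every compact metric space whose entropy at scale $r$ is $O(r^{-\alpha})$ with $\alpha<1$. It is given by an explicit majorizing-measure functional and is attained with essentially twice the unconstrained minimax regret. For convex or smooth nonconvex constraints, the CCV falls to $O_d((\log T\log\log T)^{(d-1)/(d+1)})$. On convex instances the policy is deterministic and has dimension-free $O(\sqrt T)$ regret.

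## 1 Introduction

Constrained online optimization models repeated decisions under restrictions that become known only after each decision. On round $t\in[T]$, a learner chooses an action from a set $\mathcal X$ of diameter $D$. An adversary then presents a $G$-Lipschitz cost $f_t$ and a $G$-Lipschitz constraint $g_t(x)\le0$. The benchmark consists of the actions that are never ruled out,
$$\mathcal X^\star=\{u\in\mathcal X: g_t(u)\le0\text{ for all }t\in[T]\}.$$

**Assumption 1 (Common Feasibility).** $\mathcal X^\star\ne\emptyset$.

The regret is the learner's total cost minus that of the best point of $\mathcal X^\star$. The CCV is the sum of the positive parts $g_t^+$ at the learner's actions, so slack on one round cannot offset violation on another.

Suppose that $\mathcal X\subset\mathbb R^d$, the costs and the constraints are all convex. The best previous CCV that we know of at near-optimal regret is then due to Sarkar and Sinha (2026b, Theorem 1), who prove
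$$\mathsf{Regret}_T=O\big(GD\sqrt{dT\log T}\big),\qquad \mathsf{CCV}_T=O\big(GD\,d\log^2T\big).$$
Their argument applies Grünbaum's inequality to a log-concave Hedge density.

We show that smaller bounds hold with no convexity at all. For $d\ge2$,
$$\mathsf{Regret}_T=O\big(GD\sqrt{dT}\big),\qquad \mathsf{CCV}_T=O\big(GD\,d(\log T)^{1-1/d}\big).$$
Without convexity the learner has to randomize, even if there are no constraints. On convex instances it can play its mean, so our theorem implies the earlier one in the earlier model. The bounds come from a result for general metric spaces (Theorem 1), which has a matching lower bound (Theorem 2). Theorem 3 lowers the exponent to $\frac{d-1}{d+1}$ for weakly convex constraints.

The main idea is to certify the regret bound by weights on balls of all radii. If these weights are optimized against the learner's distribution, then a violation of size $r$ empties balls of radius about $r$ carrying a proportionate weight. Part of this weight comes from a fixed prior and can be lost only once. The rest is turned into a multiplicative decrease of the learning rate, which has only a polynomial range to move in.

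### 1.1 Related work

**Online optimization with constraints.** Long-term constraints go back to Mannor et al. (2009) and Mahdavi et al. (2012). For COCO, Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ CCV. Sarkar and Sinha (2026a) removed the logarithm in fixed dimension. Sarkar and Chakrabartty (2026) made the dimension factor polynomial by using nested convex body chasing, whose optimal ratio was then found by Chen et al. (2026). Balasundaram et al. (2026) reached $O(T^{1/3})$ CCV in the plane. Castiglioni et al. (2022) allow nonconvex functions, but bound signed sums of constraint values, at rates polynomial in $T$.

**Regret–CCV tradeoffs.** Sinha and Vaze (2025) trade polynomially larger regret for smaller CCV. Sarkar and Sinha (2026a) prove that no-regret policies incur $\Omega((\log T)^{(d-1)/(d+1)}/\log\log T)$ CCV on convex instances. For $N$ experts and very long horizons, they show that the optimal CCV is $\Theta(N)$. Our lower bound borrows their device of luring the learner with costs and then cutting. We lure it toward the posterior law of a hidden point.

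**Elimination and chaining.** Hedge on a continuum is analyzed by Krichene et al. (2015). Paying for a smaller learning rate with eliminated weight is the idea of Sarkar and Sinha (2026b). Multiscale methods appear in the chaining forecasters of Cesa-Bianchi and Lugosi (1999) and in contextual search (Liu et al., 2021). Majorizing measures, their minimax duality and greedy selection of separated balls come from the theory of Fernique and Talagrand; see Talagrand (2021), and Borst et al. (2021) for the optimization viewpoint. Our surrogate cost adapts the constraint-set reduction of Cutkosky and Orabona (2018).

| Reference | Regret | CCV | Assumptions |
|---|---|---|---|
| Sinha and Vaze (2024) | $O(\sqrt T)$ | $O(\sqrt T\log T)$ | Convex |
| Sarkar and Sinha (2026b) | $O(\sqrt{dT\log T})$ | $O(d\log^2T)$ | Convex |
| **This paper** | $O(\sqrt{dT})$ | $\Theta(d(\log T)^{1-1/d})$ | No convexity |
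| **This paper** | $O(\sqrt{dT})$ | $O_d((\log T\log\log T)^{\frac{d-1}{d+1}})$ | Weakly convex constraints |
| Sarkar and Sinha (2026a) | $O(\sqrt{T\log N})$ | $O(N)$ | $N$ experts |
| **This paper** | $O(\sqrt{T\log N})$ | $\Theta(\log T\cdot\log(1+N/\log T))$ | $N$ experts |

*Table 1. Bounds for $G=D=1$ and $d\ge2$. The lower bounds in the $\Theta$ entries require $T$ to exceed a polynomial in $d$ or in $\log N$.*

## 2 Precursor: Hedge with Elimination

The following informal reading of Sarkar and Sinha (2026b) motivates our construction. Take $N$ experts, and let $A(i)$ be the unspent regret allowance against expert $i$. Hedge at learning rate $1/s$ keeps a probability vector $q$ with $A(i)\ge s\log(1/q(i))$.

If a constraint eliminates weight $m$, renormalizing $q$ frees about $sm$ in each surviving inequality. This pays for multiplying $s$ by about $1+m/\log N$. Since $s$ stays polynomial in $T$, the total eliminated weight is $O(\log N\log T)$. A grid with $N=T^d$ gives $d\log^2T$.

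This accounting loses in two places. It charges a tiny violation as much as a large one. It also ignores that a region can be eliminated only once. The functional below accounts for both effects.

### 2.1 Multiscale priors and majorizing measures

Let $(\mathcal X,\rho)$ be a compact metric space of diameter at most one. Write $B(x,r)$ for a closed ball and $N(r)$ for the least size of an $r$-net. Put
$$r_j=2^{-j},\qquad \phi(z)=\max\{0,\log_2(1/z)\}.$$
The function $\phi$ is convex and nonincreasing. Logarithms without a subscript are natural, and implied constants are universal unless subscripted.

A *prior* is a sequence $\theta=(\theta_j)_{j\ge1}$ of finitely supported nonnegative measures on $\mathcal X$, not necessarily normalized. Its *mass* and *height* are
$$M(\theta)=\sum_{j\ge1}r_j\theta_j(\mathcal X),\qquad H(\theta)=\sup_{x\in\mathcal X}\sum_{j\ge1}r_j\,\phi\big(\theta_j(B(x,r_j))\big).$$
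For $\Lambda\ge1$, define
$$\Gamma_\Lambda(\mathcal X)=\inf_\theta\,\{M(\theta)+\Lambda H(\theta)\}.\tag{1}$$
For $\Lambda=1$ this is a variant of Talagrand's $\gamma_1$ functional.

**Lemma 1.**

(a) For $c\ge1$, we have $1\le\Gamma_\Lambda\le\Gamma_{c\Lambda}\le c\Gamma_\Lambda$.

(b) $\Gamma_\Lambda\le4\Lambda\int_0^1\log_2(1+N(r)/\Lambda)\,dr$.

(c) If a probability measure $\mu$ gives every ball of radius $r_j$ mass at most $1/P_j$, then $\Gamma_\Lambda\ge\Lambda\sum_jr_j\log(1+P_j/\Lambda)$.

*Proof.* (a) The first inequality follows from $z+\phi(z)\ge1$ and $\sum_jr_j=1$. The others are immediate from (1).

(b) Spread total weight $\min\{N(r_j),\Lambda\}$ uniformly over a smallest $r_j$-net. Scale $j$ then contributes at most $2\Lambda r_j\log_2(1+N(r_j)/\Lambda)$. Since $r_j=2(r_j-r_{j+1})$, the sum is at most the stated integral.

(c) Let $z=\theta_j(\mathcal X)$. The $\mu$-average of $\theta_j(B(x,r_j))$ is at most $z/P_j$. Replace the supremum in $H(\theta)$ by the $\mu$-average and apply Jensen's inequality. Then use
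$$z+\Lambda\phi(z/P_j)\ge\Lambda\log(1+z/\Lambda)+\Lambda\log\max\{1,P_j/z\}\ge\Lambda\log(1+P_j/\Lambda).\qquad\square$$

In a $d$-dimensional normed space, $N(r)\le(3/r)^d$. For $d\ge2$, substitute $r=3\Lambda^{-1/d}v$ in (b) and use $\int_0^\infty\log(1+v^{-d})\,dv\le d+2$. For $d=1$, split the integral at $1/\Lambda$. This gives
$$\Gamma_\Lambda=O\big(d\Lambda^{1-1/d}\big)\quad(d\ge2),\qquad \Gamma_\Lambda=O(1+\log\Lambda)\quad(d=1).\tag{2}$$

Both bounds are tight for a ball of diameter one. Apply (c) to the uniform measure, with $P_j=(2r_j)^{-d}$. The single scale with $\Lambda^{-1/d}/8<r_j\le\Lambda^{-1/d}/4$ contributes $\Omega(d\Lambda^{1-1/d})$. For $d=1$, each scale with $2r_j\Lambda\ge1$ contributes at least $\frac12\log2$.

For $N\ge2$ experts at mutual distance one, (b) and (c) give $\Gamma_\Lambda=\Theta(\Lambda\log(1+N/\Lambda))$.

## 3 Problem formulation

### 3.1 Model and notation

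Let $(\mathcal X,\rho)$ be a compact metric space of diameter $D>0$, and let the horizon $T\ge16$ be known. A policy maps the past functions to a probability measure $p_t$ on $\mathcal X$. The adversary sees $p_t$ and chooses arbitrary $G$-Lipschitz functions $f_t,g_t$, subject to Assumption 1. Writing $\langle p,f\rangle=\int f\,dp$, define
$$\mathsf{Regret}_T=\max_{u\in\mathcal X^\star}\sum_{t=1}^T\big(\langle p_t,f_t\rangle-f_t(u)\big),\qquad \mathsf{CCV}_T=\sum_{t=1}^T\langle p_t,g_t^+\rangle.$$
Let $\mathfrak R_T$ be the minimax regret when there are no constraints. No policy for the constrained problem can guarantee less.

Suppose that the learner draws $x_t\sim p_t$ and the adversary does not see the current draw. These quantities then control the realized performance. With probability at least $1-2\zeta$, the realized regret is at most $\mathsf{Regret}_T+GD\sqrt{T\log(1/\zeta)}$, and the realized violation is at most $2\,\mathsf{CCV}_T+GD\log(1/\zeta)$. The first bound is the Azuma–Hoeffding inequality. The second follows from Markov's inequality and $\mathbb Ee^Z\le e^{2\mathbb EZ}$ for $Z\in[0,1]$.

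Hiding the draw is necessary, since otherwise two points already force regret $GDT/2$. Convex instances need no draw, as Section 4 explains.

## 4 The Multiscale Elimination Algorithm

> **Preprocessing.** Rescale so that $G=D=1$. All bounds on regret and CCV are then in units of $GD$. Subtract a constant from each cost so that it vanishes at a fixed point $x_0$. Let $\mathcal F$ be a convex, symmetric, uniformly compact set of 1-Lipschitz functions containing all possible costs. By default, $\mathcal F$ consists of all 1-Lipschitz functions vanishing at $x_0$.

The algorithm takes a prior $\theta$ of finite mass and height, a positive number $H\ge H(\theta)$, and an allowance $\varepsilon>0$. It also uses a *base learner* $\mathcal A$ for the unconstrained problem. This learner outputs measures $y_t$ on $\mathcal X$ and has regret at most $R_{\mathcal A}$ on every sequence of $T$ costs from $\mathcal F$.

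Set $\delta=1/T$ and $J=\lceil\log_2T\rceil$. Let $K_0$ be a finite $\delta$-net of $\mathcal X$, and let
$$K_t=\{x\in K_{t-1}:g_t(x)\le\delta\}.$$
A net point within $\delta$ of $\mathcal X^\star$ belongs to every $K_t$. Write $\mathcal P(K)$ for the probability measures on $K$.

Call the points of $\operatorname{supp}\theta_j$ the *centers* of scale $j$. A *supplement* $q=(q_j)_{j\le J}$ places additional nonnegative weights on the centers. Define
$$\psi_q(x)=\sum_{j=1}^Jr_j\Big[q_j(\mathcal X)+\phi\big((\theta_j+q_j)(B(x,r_j))\big)\Big],\qquad \Psi(p)=\inf_q\,\langle p,\psi_q\rangle.$$
Taking $q=0$ shows that $0\le\Psi\le H$.

Let $D_{t,j}$ be the set of centers $y$ of scale $j$ such that $B(y,r_j)$ meets $K_{t-1}$ but not $K_t$. For fixed $j$, these sets are disjoint over time.

**Algorithm 1: Multiscale Elimination**

Initialize $A_0\equiv\varepsilon$ and $s_0=\varepsilon/(2H)$. For $t=1,\dots,T$:

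1. Obtain $y_t$ from $\mathcal A$. Find a saddle point $(p_t;e_t,q_t)$ of
$$\min_{p\in\mathcal P(K_{t-1})}\ \max_{e\in\mathcal F,\ q}\ \big\langle p,A_{t-1}-s_{t-1}(H+\psi_q)\big\rangle+\langle y_t-p,e\rangle.\tag{3}$$
2. Play $p_t$, observe $f_t$ and $g_t$, and give $\mathcal A$ the cost $(f_t+e_t)/2$.
3. Set
$$A_t=A_{t-1}+\langle p_t,e_t\rangle-e_t,\qquad \Delta_t=\sum_{j\le J}r_jq_{t,j}(D_{t,j}),\qquad s_t=s_{t-1}\Big(1+\frac{\Delta_t}{2H}\Big).$$

> **Theorem 1.** On every compact metric space, for arbitrary 1-Lipschitz constraints and costs in $\mathcal F$, Algorithm 1 guarantees
> $$\mathsf{Regret}_T\le2R_{\mathcal A}+\varepsilon+1,\qquad \mathsf{CCV}_T\le3+4M(\theta)+12H\log(2+2T/\varepsilon).\tag{4}$$
> Hence, for arbitrary 1-Lipschitz costs, one can achieve
> $$\mathsf{Regret}_T\le2\mathfrak R_T+4,\qquad \mathsf{CCV}_T=O\big(\Gamma_{\log T}(\mathcal X)\big).$$
> On any compact subset of a $d$-dimensional normed space, the regret is $O(\sqrt{dT})$. The CCV is $O(d(\log T)^{1-1/d})$ for $d\ge2$ and $O(\log\log T)$ for $d=1$.

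**Tightness of the bounds.** The same functional gives a lower bound on each individual space.

> **Theorem 2.** There is a universal $c>0$ with the following property. Let $R\ge1$ and $\Lambda=\log(T/R)\ge20$, and suppose that
> $$\Lambda\int_0^{(R/T)^{1/4}}\log_2N(r)\,dr\le1.\tag{5}$$
> Then every policy that guarantees $\mathsf{Regret}_T\le R$ has $\mathsf{CCV}_T\ge c\,\Gamma_\Lambda(\mathcal X)$ on some instance.

Take $\varepsilon=R/2$ in (4). Under the hypotheses of Theorem 2, it follows that *the least achievable CCV at any regret budget $R\ge4\mathfrak R_T+6$ is $\Theta(\Gamma_{\log(T/R)}(\mathcal X))$.*

For a universal $C$, the hypotheses hold in dimension $d$ when $T/R\ge Cd^5$, and for $N$ experts when $T/R\ge C\log^5N$. Together with Section 2.1, this proves the $\Theta$ entries of Table 1. For long horizons, even regret $T^{0.99}$ would not allow a CCV of smaller order.

Condition (5) also holds for all large $T/R$ whenever $\log N(r)=O(r^{-\alpha})$ with $\alpha<1$. The exponent one is the limit of polylogarithmic CCV. Indeed, suppose that $\log N(r)\ge r^{-\alpha}$ for small $r$, with $\alpha>1$. Then there are $2^T$ points separated by $r=T^{-1/\alpha}$. On each round the adversary halves the surviving points. The distance to one of the two halves has $p_t$-mean at least $r/2$, and serves as $g_t$. The CCV is at least $T^{1-1/\alpha}/2$.

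**Observation: Convex Instances.** Suppose that $\mathcal X\subset\mathbb R^d$ and all functions are convex, with the Euclidean metric. Play the mean $x_t$ of $p_t$. Jensen's inequality gives $g_t^+(x_t)\le\langle p_t,g_t^+\rangle$.

Take $\mathcal F=\{x\mapsto\ell\cdot(x-x_0):\|\ell\|\le1\}$, and replace $f_t$ by the member of $\mathcal F$ given by a subgradient at $x_t$. Online gradient descent has $R_{\mathcal A}\le\sqrt T$ (Zinkevich, 2003). With $\varepsilon=1$, we obtain a deterministic policy with regret at most $2\sqrt T+2$ and the CCV of Theorem 1, against an adversary who sees $x_t$.

## 5 Proof of Theorem 1

### 5.1 Two Structural Results

**Lemma 2 (The saddle point).** Problem (3) has a saddle point. At any saddle point, $e_t$ maximizes $\langle y_t-p_t,e\rangle$ over $\mathcal F$, the supplement $q_t$ attains $\Psi(p_t)$, and $\Delta_t\le H$.

*Proof.* Finite height implies $\theta_j(B(x,r_j))>0$ for all $x$ and $j$. So $\psi_q(x)$ is continuous and convex in $q$. The payoff in (3) is therefore affine in $p$, and continuous and concave in $(e,q)$. It depends on $e$ through finitely many continuous linear functionals.

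We have $\psi_q\ge\sum_jr_jq_j(\mathcal X)$ and $\psi_0\le H$. Hence restricting $q$ to the compact set $\sum_jr_jq_j(\mathcal X)\le H$ changes no inner maximum. The minimax theorem now supplies a saddle point.

The maximizations over $e$ and $q$ separate, which gives the two optimality claims. Finally, $\Delta_t\le\sum_jr_jq_{t,j}(\mathcal X)\le\Psi(p_t)\le H$. $\square$

The next lemma takes the place of Grünbaum's inequality.

**Lemma 3 (Violation empties weighted balls).** For all $t$ and $j\le J$,
$$p_t\big(g_t>\delta+2r_j\big)\le2(\theta_j+q_{t,j})(D_{t,j}).$$

*Proof.* Write $w=\theta_j+q_{t,j}$, $m=w(D_{t,j})$, and $U=\{x\in K_{t-1}:g_t(x)>\delta+2r_j\}$. The claim is trivial if $m\ge1/2$, so assume $m<1/2$.

Let $x\in U$, and let $y$ be a center of scale $j$ with $\rho(x,y)\le r_j$. The ball $B(y,r_j)$ contains $x$, and $g_t>\delta$ throughout it. Thus $y\in D_{t,j}$. In particular, $w(B(x,r_j))\le m<1/2$.

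Now add to $q_{t,j}$ the restriction of $w$ to $D_{t,j}$. This raises $q_{t,j}(\mathcal X)$ by $m$. For each $x\in U$ it doubles $w(B(x,r_j))$, which lowers the corresponding value of $\phi$ by exactly one. No other value of $\phi$ increases. So $\langle p_t,\psi_q\rangle$ increases by at most $r_j(m-p_t(U))$. Since $q_t$ is a minimizer, $p_t(U)\le m$. $\square$

### 5.2 A Potential Function for Bounding the CCV

Our potential is $\log s_t$, the logarithm of the inverse learning rate. It grows whenever supplement weight is eliminated. The following invariant caps it.

**Lemma 4.** For $0\le t\le T$ and every $p\in\mathcal P(K_t)$,
$$\langle p,A_t\rangle\ge s_t\big(H+\Psi(p)\big).\tag{6}$$

*Proof.* The case $t=0$ follows from $\Psi\le H$. Assume (6) at time $t-1$. By Lemma 2, the value of (3) is
$$\langle p_t,A_{t-1}\rangle-s_{t-1}\big(H+\Psi(p_t)\big)+\langle y_t-p_t,e_t\rangle\ \ge\ \langle y_t-p_t,e_t\rangle.$$
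Against $(e_t,q_t)$, every point mass on $K_{t-1}$ has payoff at least this value. Rearranging gives
$$A_t(x)\ge s_{t-1}\big(H+\psi_{q_t}(x)\big)\qquad\text{for all }x\in K_{t-1}.$$

Obtain $q'$ from $q_t$ by deleting its weight on $D_{t,j}$ at every scale $j$. For $x\in K_t$, the ball $B(x,r_j)$ contains no point of $D_{t,j}$. Hence $\psi_{q_t}=\psi_{q'}+\Delta_t$ on $K_t$. For $p\in\mathcal P(K_t)$, this yields
$$\langle p,A_t\rangle\ge s_{t-1}\big(H+\Psi(p)+\Delta_t\big)\ge s_{t-1}\Big(1+\frac{\Delta_t}{2H}\Big)\big(H+\Psi(p)\big),$$
where the last step uses $H+\Psi(p)\le2H$. $\square$

### 5.3 Proof of the CCV Bound

Each $e_t$ has oscillation at most one, so $A_T\le\varepsilon+T$. Since $K_T$ is nonempty, Lemma 4 gives $s_TH\le\varepsilon+T$. Thus $s_T/s_0\le2+2T/\varepsilon$. Using $\Delta_t\le H$ and $\log(1+z)\ge2z/3$ on $[0,1/2]$, we obtain
$$\sum_{t=1}^T\Delta_t\le3H\log(2+2T/\varepsilon).\tag{7}$$

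Assumption 1 implies $g_t\le1$. Every $z\le1$ satisfies $z^+\le2r_J+\sum_{j\le J}2r_j\mathbf 1\{z>2r_j\}$. Apply this to $z=g_t(x)-\delta$, and use $r_J\le\delta=1/T$:
$$\mathsf{CCV}_T\le3+\sum_{j\le J}2r_j\sum_{t=1}^Tp_t\big(g_t>\delta+2r_j\big).\tag{8}$$
By Lemma 3 and the disjointness of the sets $D_{t,j}$ over time, the right side is at most $3+4M(\theta)+4\sum_t\Delta_t$. With (7), this proves the CCV bound in (4).

If $\Gamma_{\log T}$ is finite, choose $\theta$ and $H$ with $M(\theta)+H\log T\le2\Gamma_{\log T}$, and set $\varepsilon=1$. Since $\Gamma_{\log T}\ge1$, the CCV is $O(\Gamma_{\log T})$. If it is infinite, the claim holds for $\mathcal A$ alone. The rates in dimension $d$ follow from (2).

### 5.4 Proof of the Regret Bound

Since $-f_t\in\mathcal F$, Lemma 2 gives $\langle p_t-y_t,f_t\rangle\le\langle y_t-p_t,e_t\rangle$. Equivalently,
$$\langle p_t,f_t+e_t\rangle\le\langle y_t,f_t+e_t\rangle.$$
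Let $u\in\mathcal X^\star$, and choose $u'\in K_T$ within $\delta$ of $u$. Sum the last inequality over $t$ and use the guarantee of $\mathcal A$ against $u'$:
$$\sum_t\big(\langle p_t,f_t\rangle-f_t(u')\big)+A_T(u')-\varepsilon\le2R_{\mathcal A}.$$
Lemma 4 gives $A_T(u')\ge0$, and replacing $u'$ by $u$ costs at most $\delta T=1$. This completes (4). Choosing $R_{\mathcal A}\le\mathfrak R_T+1$ and $\varepsilon=1$ gives regret at most $2\mathfrak R_T+4$.

It remains to bound $\mathfrak R_T$, for which we recall the standard chaining forecaster. Take a smallest $r_j$-net for each $0\le j\le J$. Link each point of level $j\ge1$ to a nearest point of level $j-1$, and discard nodes that lead to no point of level $J$. Each internal node runs Hedge over its children. A child's loss is the expected cost of its current distribution over leaves.

The leaves below a node of level $j-1$ lie within $4r_j$ of it. So its children's losses lie in an interval of length $8r_j$, and its regret is at most $8r_j\sqrt{(T/2)\log N(r_j)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Adding these bounds along the path to the leaf nearest the comparator gives
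$$\mathfrak R_T\le1+12\sqrt T\int_0^1\sqrt{\log N(r)}\,dr.$$
This is $O(\sqrt{dT})$ in dimension $d$, and $O(\sqrt{T\log N})$ for $N$ experts. $\square$

## 6 Proof of Theorem 2

Let $Y$ be a finite metric space of diameter at most one. A *chain* of length $m$ is a sequence $\mu_1,\dots,\mu_m$ of probability measures on $Y$. Write $Z_i=\bigcup_{l\le i}\operatorname{supp}\mu_l$, with $Z_0=\emptyset$ and $\rho(x,\emptyset)=1$. The *value* of the chain is
$$\sum_{i=1}^m\int\!\int_0^{\rho(x,Z_{i-1})}\log_2\frac2{\mu_i(B(x,r))}\,dr\,d\mu_i(x).$$
Let $L_m(Y)\in[1,\infty)$ be the supremum of these values. We show that a large $\Gamma_m$ forces a valuable chain, and that a valuable chain forces violation.

### 6.1 Chains or priors

**Lemma 5.** $\Gamma_m(Y)\le62\,L_m(Y)$.

*Proof.* Put $L=L_m(Y)$ and $h=2L/m$. No chain can have all of its $m$ terms at least $h$. We use this fact to construct a prior. All balls in this proof are taken in $Y$.

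*Step 1: scales $r_j\ge h$.* Order $Y$ as $z_1,z_2,\dots$, always choosing a point farthest from the earlier ones. The distances $a_n=\rho(z_n,\{z_1,\dots,z_{n-1}\})$ are nonincreasing. Set $a_n=0$ for $n>|Y|$.

A chain of point masses shows that $\sum_{n\le m}a_n\le L$, so $a_m<h$. For $r_j\ge h$, let $\theta_j$ put unit weight on each point of the $r_j$-net $\{z_n:a_n>r_j\}$. These scales add nothing to the height. They add at most $\sum_{n\le m}2a_n\le2L$ to the mass.

*Step 2: rich balls.* Call $B(x,r)$ *rich* if it supports a probability measure $\mu$ with
$$\int\!\int_0^r\log_2\frac2{\mu(B(z,v))}\,dv\,d\mu(z)\ge h.$$
Balls of radius at least $h$ are rich. Since $Y$ is finite, sufficiently small balls are not. Let $r(x)$ be the least $r\in\{1,\frac12,\frac14,\dots\}$ such that $r=1$ or $B(x,r)$ is rich. Then $B(x,r(x)/2)$ is not rich.

Scan $Y$ in increasing order of $r(x)$. Keep $x$ if it is more than $4r(x)$ from all previously kept points, and call the resulting set $P$. Every $x\in Y$ is within $4r(x)$ of $P$.

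Distinct $y,y'\in P$ are more than $4\max\{r(y),r(y')\}$ apart. If $|P|\ge2$, all their radii are therefore below one, and the balls $B(y,r(y))$ are rich. Each is at distance at least $r(y)$ from the others. Any $m$ of their witnessing measures would form a chain with every term at least $h$. Thus $|P|\le m$.

*Step 3: balls that are not rich.* Scan $Y$ in decreasing order of $r(x)$. Keep $x$ unless it lies in $B(y,r(y)/2)$ for a previously kept $y$, and call the resulting set $Q$. Every $x$ lies in such a ball with $y\in Q$ and $r(y)\ge r(x)$. Distinct $y,y'\in Q$ are more than $\max\{r(y),r(y')\}/2$ apart.

Give $y\in Q$ the weight $w_y=2^{-2h/r(y)}\le1$. Suppose that $\sum_yw_y\ge2m$. We could then form $m$ disjoint groups, each of weight at least one. Normalizing the groups gives measures with $\mu_i(\{y\})\le w_y$. By separation, the inner integral at $y$ in the value of this chain is at least $\frac{r(y)}2\log_2(1/w_y)=h$. This is impossible, so $\sum_yw_y<2m$.

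For each $y\in Q$, there is a probability measure $\nu_y$ on $B=B(y,r(y)/2)$ with
$$\int_0^{r(y)/2}\log_2\frac2{\nu_y(B(x,v))}\,dv\le2h\qquad\text{for all }x\in B.\tag{9}$$
To see this, let $\nu$ range over mixtures $\frac12\nu'+\frac12\operatorname{Unif}(B)$ with $\nu'\in\mathcal P(B)$. The integral is continuous and convex in $\nu$. For any $\mu\in\mathcal P(B)$, the choice $\nu'=\mu$ makes the integrand at most $2\log_2(2/\mu(B(x,v)))$. The $\mu$-average of the integral is then at most $2h$, because $B$ is not rich. The minimax theorem gives (9).

*Step 4: scales $r_j<h$.* At these scales, let $\theta_j$ be $\sum_{y\in Q}w_y\nu_y$ plus unit weights on $P$. Its total weight is at most $3m$. So these scales add at most $3m\cdot2h=12L$ to the mass.

Fix $x$, and take $y\in Q$ as in Step 3. The scales with $r_j\ge4r(x)$ add nothing to the height at $x$, because of $P$. The others satisfy $r_j\le2r(y)$. They add at most
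$$\sum_{r_j\le2r(y)}r_j\Big[\frac{2h}{r(y)}+\log_2\frac1{\nu_y(B(x,r_j))}\Big]\le8h+2\int_0^{2r(y)}\log_2\frac1{\nu_y(B(x,v))}\,dv\le24h.$$
The last step uses (9) and monotonicity of the integrand. Altogether, $M(\theta)+mH(\theta)\le14L+48L$. $\square$

### 6.2 The adversary

Fix a policy with worst-case regret at most $R$ and worst-case CCV equal to $V$. Set $\sigma=e^{-\Lambda/4}$, and let $Y$ be a smallest $\sigma$-net of $\mathcal X$. Put
$$m=\lfloor\Lambda/2\rfloor,\qquad k=\lceil\log_2(m|Y|)\rceil,\qquad n=m(k+1).$$
Condition (5) gives $\log_2|Y|\le1/(\Lambda\sigma)$. Since $\Lambda\ge20$,
$$n\sigma\le\tfrac12+\tfrac\Lambda2e^{-\Lambda/4}\big(2+\log_2\tfrac\Lambda2\big)\le1.\tag{10}$$
In particular, $n\le T^{1/4}\le T/2$.

**Lemma 6.** $V\ge L_m(Y)/6-3$.

*Proof.* Fix a chain on $Y$ of length $m$ and value $L$.

*A hidden point.* Draw $I\in[m]$ with $\Pr(I\le i)=2^{i-m}$. Independently, for each $i$, draw $2^k$ independent samples $\xi_{i,1},\xi_{i,2},\dots$ from $\mu_i$. Let $\Xi_{i,l}$ be the unordered multiset of the first $2^l$ of them. The hidden point is $u=\xi_{I,1}$.

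Information about $u$ is disclosed in at most $n$ steps. Initially all the multisets $\Xi_{i,k}$ are known. For $i=m,m-1,\dots,1$, stage $i$ proceeds as follows.

- For $l=k-1,\dots,0$, disclose $\Xi_{i,l}$ and issue the constraint $\rho(\cdot,Z_{i-1}\cup\Xi_{i,l})$.
- Disclose whether $I=i$. If so, issue the zero constraint and stop. Otherwise, issue $\rho(\cdot,Z_{i-1})$.

All these constraints are 1-Lipschitz and vanish at $u$. Let $\pi$ denote the conditional law of $u$ given the disclosures so far. Let $S\le n$ be the sum, over steps, of the mean of the issued constraint under the law $\pi$ in force just before that step.

*The posterior incurs large violation.* Condition on $E=\{I=1\}$. This event is independent of the samples, and on it all stages take place.

Suppose that the latest multiset in stage $i$ is $\Xi_{i,l}$. By exchangeability and $\Pr(I=i\mid I\le i)\ge1/2$, the law $\pi$ dominates half the uniform distribution on $\Xi_{i,l}$. So the samples discarded in a halving step carry $\pi$-weight at least $1/4$. They are independent of the retained samples.

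With $b=\mu_i(B(x,r))$, we have $\Pr(\rho(x,\Xi_{i,l})>r)=(1-b)^{2^l}$. Therefore
$$\mathbb E[S\mid E]\ge\sum_{i=1}^m\int\!\int_0^{\rho(x,Z_{i-1})}\Big[\frac12+\frac14\sum_{l=0}^{k-1}(1-b)^{2^l}\Big]dr\,d\mu_i(x)-\frac12.$$
The $\frac12$ in the bracket comes from the last step of a stage. We subtract $\frac12$ because that step issues the zero constraint when $i=1$.

Let $\lambda=\min\{k,\log_2(1/b)\}$. Since $(1-b)^{2^l}\ge1-b2^l$, the sum over $l$ is at least $\lfloor\lambda\rfloor-1$. The bracket is thus at least $\frac14\max\{2,\lambda\}\ge(1+\lambda)/6$.

As $b\ge\mu_i(\{x\})$, truncating $\log_2(1/b)$ at $k$ reduces the $i$th term of the chain's value by at most
$$\sum_x\mu_i(\{x\})\Big(\log_2\frac{2^{-k}}{\mu_i(\{x\})}\Big)^+\le|Y|2^{-k}\le\frac1m.$$
Hence $\mathbb E[S\mid E]\ge L/6-1$.

*The learner must follow the posterior.* On round $t$, the adversary checks whether some 1-Lipschitz $f$ has $\langle p_t-\pi,f\rangle>\sigma$. If so, it plays $f_t=f$ and $g_t=0$; call this a *waiting round*. Otherwise it plays $f_t=0$ and performs the next disclosure step. After the last step, it plays zero functions. Every outcome is an admissible instance, because $u$ is feasible.

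The history of the game, including the timing of the steps, is determined by the disclosures so far. Thus $\pi$ remains the conditional law of $u$ given those disclosures and the history. If $W$ is the number of waiting rounds, then
$$R\ge\mathbb E\sum_t\big(\langle p_t,f_t\rangle-f_t(u)\big)\ge\sigma\,\mathbb EW.$$
Since $\Pr(E)=2^{1-m}$ and $2^m\le e^{\Lambda/2}$, Markov's inequality gives
$$\Pr(W>T/2\mid E)\le\frac{2^mR}{\sigma T}\le\sigma.$$

When $W\le T/2$, all steps fit within the horizon. At each step, the learner's violation is at least that of $\pi$ minus $\sigma$. So the CCV is at least $S-n\sigma$. Using $S\le n$ and (10),
$$V\ge\mathbb E[S\mid E]-2n\sigma\ge L/6-3.\qquad\square$$

### 6.3 From the net to the whole space

Given a prior $\theta$ on $Y$, define a prior on $\mathcal X$ as follows. For $r_j\ge2\sigma$, use $\theta_{j+1}$ at scale $j$. If $x'\in Y$ is nearest to $x$, then $B(x,r_j)\supseteq B(x',r_{j+1})$. So these scales contribute at most $2M(\theta)$ to the mass and $2H(\theta)$ to the height. For $r_j<2\sigma$, use the uniform probability measure on a smallest $r_j$-net. By (5),
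$$\Gamma_m(\mathcal X)\le2\Gamma_m(Y)+1+4m\int_0^\sigma\log_2N(r)\,dr\le2\Gamma_m(Y)+3.$$

Since $\Lambda\le3m$, Lemmas 1(a), 5 and 6 now give $\Gamma_\Lambda(\mathcal X)=O(V+1)$.

Finally, $V\ge1/2$. Of two points at distance one, at least one has mean distance at least $1/2$ under $p_1$, and the adversary can issue the distance to that point as $g_1$. Thus $\Gamma_\Lambda(\mathcal X)=O(V)$, which proves Theorem 2. $\square$

## 7 Extension to Weakly Convex Constraint Functions

The hard constraints in Section 6 are distances to finite sets, which have sharp concave ridges. Excluding such ridges improves the exponent.

Let $\mathcal X\subset\mathbb R^d$ carry the Euclidean metric, and let $\beta\ge1$. Call $g$ *$\beta$-weakly convex* if every $x\in\mathcal X$ admits a vector $\ell$ with $\|\ell\|\le1$ and
$$g(z)\ge g(x)+\ell\cdot(z-x)-\tfrac\beta2\|z-x\|^2\qquad\text{for all }z\in\mathcal X.\tag{11}$$
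Among 1-Lipschitz functions on $\mathbb R^d$, this covers the convex ones and those with $\beta$-Lipschitz gradient.

**Lemma 7 (Deep cuts are few).** Suppose that all constraints are $\beta$-weakly convex, and let $0<r\le1$. Then at most $4\cdot3^d(8\beta/r)^{(d+1)/2}$ rounds satisfy $\max_{K_{t-1}}g_t>\delta+r$.

*Proof.* Let $\Omega\subset\mathbb R^d$ be the ball of radius 3 about $x_0$, and let $\omega_d$ be the volume of the unit ball. The quantity $\int_\Omega\operatorname{dist}(y,K_t)\,dy$ is nondecreasing in $t$ and lies in $[0,4\cdot3^d\omega_d]$.

Suppose that $x\in K_{t-1}$ has $g_t(x)>\delta+r$. Take $\ell$ from (11), and put
$$c=x+\ell/\beta,\qquad a=\|c-x\|,\qquad \kappa=2r/\beta,\qquad b=\sqrt{a^2+\kappa}\le\sqrt3.$$
Completing the square in (11) shows that $\|z-c\|>b$ for every $z\in K_t$. Hence
$$\operatorname{dist}(y,K_t)-\operatorname{dist}(y,K_{t-1})\ge b-\|y-c\|-\|y-x\|.$$

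On the ellipsoid $\|y-c\|+\|y-x\|\le(a+b)/2$, the right side is at least $(b-a)/2\ge\kappa/(4b)$. This ellipsoid lies in $\Omega$. Its major semiaxis is at least $b/4$, and its other semiaxes are at least $\sqrt\kappa/4$. The integral therefore increases by at least $\omega_d(\kappa/16)^{(d+1)/2}$ on round $t$. $\square$

Fix $\tau\in(0,1]$. For $r_j\ge\tau$, let $\theta_j$ put unit weights on a smallest $r_j$-net. For $r_j<\tau$, let it be the uniform probability measure on such a net. We may then take $H=O(d\tau\log(3/\tau))$.

In (8), bound the scales $r_j\ge\tau$ by Lemma 7. Bound the other scales by Lemma 3 and (7). For $d\ge2$ and $\varepsilon=1$, this gives
$$\mathsf{CCV}_T=O_{d,\beta}\big(\tau^{-(d-1)/2}+\tau\log(3/\tau)\log T\big).$$
The regret analysis is unchanged. Choosing $\tau=(\log T\log\log T)^{-2/(d+1)}$ proves the following.

> **Theorem 3.** Let $\mathcal X\subset\mathbb R^d$ be any compact set of diameter one, with $d\ge2$. For arbitrary 1-Lipschitz costs and 1-Lipschitz, $\beta$-weakly convex constraints, Algorithm 1 achieves
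> $$\mathsf{Regret}_T=O(\sqrt{dT}),\qquad \mathsf{CCV}_T=O_{d,\beta}\Big((\log T\log\log T)^{\frac{d-1}{d+1}}\Big).$$
> On convex instances, the deterministic version has the same CCV bound and regret at most $2\sqrt T+2$.

By the convex lower bound of Sarkar and Sinha (2026a) quoted in Section 1.1, the exponent $\frac{d-1}{d+1}$ cannot be lowered.

## 8 Conclusion

Lipschitz continuity alone permits sublogarithmic CCV at optimal regret in every fixed dimension. On a general metric space satisfying (5), the optimal CCV at regret $R\ge4\mathfrak R_T+6$ is of order $\Gamma_{\log(T/R)}$. In $\mathbb R^d$, convexity changes only the exponent of $\log T$ in the CCV, from $\frac{d-1}{d}$ to $\frac{d-1}{d+1}$, and smoothness of the constraints is enough for the smaller exponent.

Two questions remain. We do not know whether the $\log\log T$ factor in Theorem 3 is necessary for nonconvex costs. Also, each round of Algorithm 1 solves a convex–concave problem on a net of size exponential in $d$, and it would be useful to replace the net by an offline optimization oracle.

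## References

- H. Balasundaram, K. K. Mahendran and R. Vaze (2026). Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671.
- S. Borst, D. Dadush, N. Olver and M. Sinha (2021). Majorizing measures for the optimizer. *ITCS*.
- M. Castiglioni, A. Celli, A. Marchesi, G. Romano and N. Gatti (2022). A unifying framework for online optimization with long-term constraints. *NeurIPS*.
- N. Cesa-Bianchi and G. Lugosi (1999). On prediction of individual sequences. *Annals of Statistics* 27.
- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Z. Chen, Y. Liang and X. Wang (2026). Chasing nested convex bodies optimally. arXiv:2612.21049.
- A. Cutkosky and F. Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
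- W. Krichene, M. Balandat, C. Tomlin and A. Bayen (2015). The Hedge algorithm on a continuum. *ICML*.
- A. Liu, R. Paes Leme and J. Schneider (2021). Optimal contextual pricing and extensions. *SODA*.
- M. Mahdavi, R. Jin and T. Yang (2012). Trading regret for efficiency: online convex optimization with long term constraints. *JMLR* 13.
- S. Mannor, J. N. Tsitsiklis and J. Y. Yu (2009). Online learning with sample path constraints. *JMLR* 10.
- D. Sarkar and A. Chakrabartty (2026). Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074.
- D. Sarkar and A. Sinha (2026a). A geometric approach to constrained online learning. arXiv:2605.21107.
- D. Sarkar and A. Sinha (2026b). $\tilde O(\sqrt T)$ regret and polylogarithmic constraint violation for COCO. arXiv:2610.03983.
- A. Sinha and R. Vaze (2024). Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*.
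- A. Sinha and R. Vaze (2025). Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints. *NeurIPS*.
- M. Talagrand (2021). *Upper and Lower Bounds for Stochastic Processes*, second edition. Springer.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
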